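\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Reaching a unanimously best partition under externalities: a two-agent threshold and Bell-number lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the convergence theorem of Bonifacio, Fonseca-Mairena and Neme for myopic coalition formation with externalities can be extended. Their theorem assumes an effective top-partition collection and order-preserving preferences. Keeping the first assumption, and taking singletons to be admissible, we show that one of the $n$ agents can be exempted from the second, and that $\lfloor n/2\rfloor$ deviations then suffice to reach stability. With two exempt agents, convergence can fail, and it can be almost as slow as possible when it holds. For each $n\ge 6$ we construct such a problem in which all agents have the same best partition, this partition is reachable from every other one, and every path to it from the partition into singletons takes more than $B_{n-4}$ deviations. Here $B_n$ is the number of partitions of $n$ agents, so the bound is optimal up to a factor $n^4$. Finally, when all agents are exempt, we find the exact worst case among convergent problems with an effective top-partition collection: $B_n-n/2$ deviations for even $n\ge4$, and $B_n-(n+5)/2$ for odd $n\ge5$.

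\medskip
\noindent JEL classification: C71, C78, D62.
\end{abstract}

\section{Introduction}

We examine how long myopic agents need to reach a stable partition when each of them cares about the whole coalition structure. A deviation consists of one group forming a new coalition. As in the $\gamma$-model of \citet{HK}, the partners it abandons become singletons and everyone else stays in place. The group deviates only if all its members prefer the partition that results immediately.

Agreement on the best outcome does not make this question trivial. Political parties, for instance, may all favor the same division into two alliances. The alliances must nevertheless be formed one at a time, and a party may refuse to enter the first while the second does not yet exist.

\citet{BFN} identify conditions that remove this obstacle. Building on \citet{BKS} and \citet{MS}, they introduce the \emph{effective top-partition collection}, whose simplest instance is a partition that all agents rank first. They combine it with \emph{order-preserving} preferences, under which an agent looks at the other coalitions only to break ties between partitions that give her the same partners. Under the two conditions, the core and the stable set consist of the same single partition (their Theorem 3), and this partition can be reached from any other (their Theorem 4). For unrestricted preferences, they point out that convergence may fail (their Proposition 1).

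This leaves two questions. How many agents may violate order preservation before the two theorems fail? And if convergence survives the violation, how many deviations may it take? We call an agent \emph{exceptional} if her preference is not order-preserving. We first show that both theorems remain true with one exceptional agent, and that $\lfloor n/2\rfloor$ deviations then suffice (Theorem \ref{thm:one}). With two exceptional agents, both can fail (Proposition \ref{prop:two}).

Our main result concerns problems in which the conclusions of both theorems do hold. Let $B_n$ be the $n$th Bell number, that is, the number of partitions of $n$ agents. For each $n\ge6$ we construct a problem with two exceptional agents and a unanimously best partition that is reachable from everywhere, yet is more than $B_{n-4}$ deviations away from the partition into singletons (Theorem \ref{thm:main}). The other $n-2$ agents even share a common ranking of coalitions. With twenty agents, a second exception thus raises the worst case from ten deviations to more than ten billion. Since a shortest path never repeats a partition, the bound is optimal up to a factor $n^4$. If the deviations in this problem are drawn uniformly at random, their expected number is doubly exponential (Theorem \ref{thm:random}).

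When any number of agents may be exceptional, we find the worst case exactly. Among convergent problems with an effective top-partition collection and $n\ge4$ agents, the longest shortest path to stability has $B_n-n/2$ deviations if $n$ is even and $B_n-(n+5)/2$ if $n$ is odd (Theorem \ref{thm:exact}). Agents who agree on the best partition may therefore have to visit all but about $n/2$ partitions to get there.

Paths to stability without externalities have been studied by \citet{RV} for marriage problems, by \citet{DMX} for roommate problems, and by \citet{BIN} for coalition formation. In marriage problems short paths exist, although random paths can be exponentially long \citep{AGMRV}. \citet{ZB} find a similar gap between short and long paths for single-agent deviations in hedonic games. The closest earlier lower bounds, which like ours apply to \emph{every} path, arise when the available deviations depend on the current state. \citet{HW} show that reaching a locally stable matching can require $2^{\Omega(n)}$ steps, and \citet{HVW} obtain exponential bounds for coalition formation with structural constraints. In our constructions every coalition is always admissible, and the bounds are of order $n^{(1-o(1))n}$. We know of no earlier lower bound on shortest paths to stability that is within a polynomial factor of the number of all partitions. From this literature we borrow two ideas: forcing the agents to run a counter, and the lexicographic potential associated with a common ranking of coalitions \citep[see][]{FS,AGMRV}.

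Section \ref{sec:model} sets out the model. Section \ref{sec:results} treats, in turn, problems with at most one exceptional agent, with unrestricted preferences, and with two exceptional agents. Section \ref{sec:random} considers random deviations, and Section \ref{sec:conclusions} concludes.

\section{The model}\label{sec:model}

We use the framework of \citet{BFN}. There is a set $N$ of $n$ agents and a family $\mathcal K$ of admissible coalitions. We assume throughout that $\mathcal K$ contains all singletons, so that abandoned agents can stand alone. Let $\Pi$ be the set of partitions of $N$ into admissible coalitions. We write $\pi(i)$ for the coalition of agent $i$ in $\pi$, and $\pi^\circ$ for the partition into singletons.

Agent $i$ has a complete and transitive preference $\succsim_i$ over $\Pi$ such that $\pi\sim_i\pi'$ implies $\pi(i)=\pi'(i)$. The pair $(\mathcal K,\succsim)$ is a \emph{problem}. The preference $\succsim_i$ is \emph{order-preserving} if, whenever $\pi\succ_i\pi'$ and $\pi(i)\ne\pi'(i)$, agent $i$ strictly prefers every partition containing $\pi(i)$ to every partition containing $\pi'(i)$. Such an agent is \emph{ordinary}, and any other agent is \emph{exceptional}.

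For a partition $\pi$ and a coalition $C$, let $\pi^C$ consist of $C$, the coalitions of $\pi$ disjoint from $C$, and singletons for all remaining agents.

\begin{definition}
There is a \textbf{move} from $\pi$ to $\pi^C$ via $C\in\mathcal K\setminus\pi$ if $\pi^C\succ_i\pi$ for each $i\in C$. A \textbf{path} is a sequence of consecutive moves. A partition is \textbf{stable} if there is no move from it.
\end{definition}

Moves give exactly the domination relation $\gg$ of \citet{BFN}, because every member of $C$ changes coalition and so cannot be indifferent. Note that the only non-singleton coalition that a move via $C$ can create is $C$.

The set of stable partitions is denoted by $\mathcal S$. The \emph{core} $\mathcal C\subseteq\mathcal S$ also excludes deviations in which a group splits itself into several coalitions, with all its members weakly better off and one strictly better off. A problem exhibits \emph{convergence to stability} if from each partition some path, possibly empty, leads to $\mathcal S$.

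\begin{definition}
A non-empty set $\mathcal V\subseteq\Pi$ is a \textbf{top-partition collection} if every agent strictly prefers each partition in $\mathcal V$ to each partition outside $\mathcal V$.\footnote{\citet{BFN} state this in terms of positions in the preference lists. The two formulations agree for strict preferences, which we use in all our constructions.} It is \textbf{effective} if, for any distinct $\pi,\pi'\in\mathcal V$, some $S\in\pi\setminus\pi'$ \textbf{defends} $\pi$ against $\pi'$, meaning that $\pi\succ_i\pi'$ for each $i\in S$.
\end{definition}

We call $\pi^\star$ \emph{unanimous} if it is the unique best partition of every agent. In that case $\{\pi^\star\}$ is an effective top-partition collection and $\pi^\star\in\mathcal C$.

\begin{definition}
In a problem that exhibits convergence to stability, the \textbf{distance} of a partition is the least number of moves on a path from it to $\mathcal S$. Let $L(n,k)$ be the largest distance in any such problem with $n$ agents, at most $k$ exceptional agents, and an effective top-partition collection.
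\end{definition}

\section{Results}\label{sec:results}

\subsection{Problems with at most one exceptional agent}

We begin with two facts about effective collections. The first is contained in Theorem 1 of \citet{BFN}, and the second extends their Lemma 2.

\begin{lemma}\label{lem:effective}
Let $\mathcal V$ be an effective top-partition collection. Then $\mathcal V\subseteq\mathcal S$. If at most one agent is exceptional, then $|\mathcal V|=1$.
\end{lemma}

\begin{proof}
Suppose there is a move from $\pi\in\mathcal V$ via $C$. Then $\pi^C\in\mathcal V$, so some $S\in\pi\setminus\pi^C$ defends $\pi$ against $\pi^C$. This coalition meets $C$, and an agent in $S\cap C$ strictly prefers each partition to the other, a contradiction.

Now let at most one agent be exceptional, and suppose $\pi,\pi'\in\mathcal V$ are distinct. Let $S$ defend $\pi$ against $\pi'$, and let $S'$ defend $\pi'$ against $\pi$. These coalitions are disjoint, so by symmetry we may assume that the members of $S$ are ordinary. They prefer every partition containing $S$ to $\pi'$. Hence all such partitions belong to $\mathcal V$.

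Suppose some admissible $T$ with $|T|\ge2$ is disjoint from $S$, and put $\sigma=(\pi^\circ)^S$. Both $\sigma$ and $\sigma^T$ belong to $\mathcal V$. Only $T$ can defend $\sigma^T$ against $\sigma$, and only a singleton inside $T$ can defend $\sigma$ against $\sigma^T$. These requirements are incompatible, so no such $T$ exists. It follows that $\pi=\sigma$ and that $S'$ is a singleton outside $S$. Thus $S'\in\pi$, a contradiction.
\end{proof}

The next result extends Theorems 3 and 4 of \citet{BFN} and adds a sharp bound on the number of moves.

\begin{theorem}\label{thm:one}
Suppose a problem has an effective top-partition collection $\mathcal V$ and at most one exceptional agent. Then $\mathcal V=\mathcal C=\mathcal S=\{\pi^\star\}$ for some $\pi^\star$, which can be reached from every partition in at most $\lfloor n/2\rfloor$ moves. Moreover, $L(n,0)=L(n,1)=\lfloor n/2\rfloor$.
\end{theorem}

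\begin{proof}
By Lemma \ref{lem:effective}, $\mathcal V=\{\pi^\star\}$ with $\pi^\star$ unanimous. Let $a$ be the exceptional agent, or any agent if there is none. Put $A=\pi^\star(a)$, and let $Z$ be the set of agents outside $A$ who are alone in $\pi^\star$. By order preservation, each $C\in\pi^\star\setminus\{A\}$ can move from any partition that does not contain it. Starting from an arbitrary partition, proceed in three stages.
\begin{enumerate}
\item Form each missing non-singleton coalition of $\pi^\star$ other than $A$. Afterwards, $A\cup Z$ is a union of coalitions.
\item Dissolve each non-singleton coalition contained in $Z$, by letting one of its members leave.
\item Every non-singleton coalition inside $A\cup Z$ now meets $A$, so the current partition $\pi$ satisfies $\pi^A=\pi^\star$. If $\pi\ne\pi^\star$, form $A$. This is a move because $\pi^\star$ is unanimous.
\end{enumerate}
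Charge a move of the first stage to the coalition formed, and a move of the second stage to the coalition dissolved. Charge the move of the third stage to $A$ if $|A|\ge2$, and otherwise to the coalition that $a$ leaves. The charged sets are pairwise disjoint and have at least two members each, so there are at most $\lfloor n/2\rfloor$ moves. In particular, $\{\pi^\star\}\subseteq\mathcal C\subseteq\mathcal S\subseteq\{\pi^\star\}$.

For sharpness, take order-preserving preferences with a unanimous partition that contains $\lfloor n/2\rfloor$ pairs. Starting from $\pi^\circ$, each pair requires its own move.
\end{proof}

Neither uniqueness nor convergence extends to two exceptional agents. Consider a unanimous partition $\pi^\star=\{A,A'\}$ with $|A|,|A'|\ge2$, and call a partition \emph{final} if it contains $A$ or $A'$. For $\pi\ne\pi^\star$,
\begin{equation}\label{eq:final}
\text{there is a move from $\pi$ to $\pi^\star$ if and only if $\pi$ is final.}
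\end{equation}
Indeed, if one of the two coalitions is present then the other can form, and no move creates both.

\begin{proposition}\label{prop:two}
For each $n\ge4$ there are problems with a unanimous partition $\pi^\star$ and two exceptional agents in which, respectively,
\begin{enumerate}[(i)]
\item some stable partition is not in the core;
\item $\mathcal S=\{\pi^\star\}$, but convergence to stability fails.
\end{enumerate}
\end{proposition}

\begin{proof}
Let all coalitions be admissible. Take $\pi^\star=\{A,A'\}$ as above, with $a\in A$ and distinct $b,j\in A'$. Each $i\notin\{a,b\}$ has an order-preserving preference with $\pi^\star$ first. Her second-best coalition is $N$ and her worst is $\{i\}$. Agents $a$ and $b$ rank $\pi^\star$ first, $\{N\}$ second, and the final partitions other than $\pi^\star$ last. In addition, $a$ prefers $(\pi^\circ)^{\{a,j\}}$ to $\pi^\circ$.

By \eqref{eq:final}, neither $a$ nor $b$ takes part in a move from $\{N\}$. The other agents would leave $N$ only for $A$ or $A'$. Hence $\{N\}$ is stable. It is not in the core, since $N$ can split into $\pi^\star$. This proves (i).

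For (ii), let $b$ instead rank $\pi^\circ$ between $\pi^\star$ and $\{N\}$. Now $\{b\}$ can move from $\{N\}$, the pair $\{a,j\}$ can move from $\pi^\circ$, and $N$ can move from every other non-final partition. Together with \eqref{eq:final}, this gives $\mathcal S=\{\pi^\star\}$. A move from a non-final to a final partition would form $A$ or $A'$ without producing $\pi^\star$, and $a$ or $b$ rejects it. So no non-final partition has a path to $\pi^\star$.
\end{proof}

\subsection{Problems with unrestricted preferences}

From now on we study problems that do converge. Both of our lower bounds rely on an ordering of the partitions of a set $U=\{1,\dots,m\}$.

The \emph{leader} of a coalition is its smallest member, and its \emph{weight} is $w(S)=\sum_{i\in S}2^{-i}$. Distinct coalitions have distinct weights, and a coalition with a smaller leader is heavier. We list the coalitions of a partition by increasing leader. Given $\rho\ne\rho'$, their \emph{first difference} is the smallest $i$ with $\rho(i)\ne\rho'(i)$. This agent is the leader of both $\rho(i)$ and $\rho'(i)$. We write $\rho'>\rho$ if $w(\rho'(i))>w(\rho(i))$. This is the lexicographic order of the lists. The partition $\{U\}$ is the highest, and the partition into singletons is the lowest.

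\begin{lemma}\label{lem:lex}
Let $\rho$ be a partition of $U$.
\begin{enumerate}[(i)]
\item Suppose $\rho=P\cup\{S,Q\}$, where $S$ and $Q$ are its last two coalitions, in that order. Let $S^+$ be the lightest subset of $S\cup Q$ that is heavier than $S$. Then $S^+$ contains the leader of $S$ and meets $Q$. The partition immediately above $\rho$ is $\rho^+=\rho^{S^+}$, which consists of $P$, $S^+$ and singletons.
\item If $w(C)>w(\rho(j))$ for each $j\in C$, then $\rho^C>\rho$, with first difference $\min C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The leader $\ell$ of $S$ is the smallest member of $S\cup Q$. Subsets that omit $\ell$ are lighter than $S$, so $\ell\in S^+$. Since $S^+\not\subseteq S$, it meets $Q$. Thus $\rho^{S^+}$ has the stated form. The partitions whose lists begin with $P$ form an interval of the order. In this interval, $\rho$ is the highest partition that continues with $S$, and $\rho^{S^+}$ is the lowest that continues with $S^+$.

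(ii) If agent $i$ changes coalition, then $i\in\rho(j)$ for some $j\in C$. As $C$ is heavier than $\rho(j)$, we have $\min C\le\min\rho(j)\le i$. Agent $\min C$ herself obtains a heavier coalition.
\end{proof}

Part (i) yields a tour of all partitions in which each step forms one coalition. The next proof uses externalities to close every shortcut in this tour. Put $e_n=n/2$ for even $n$ and $e_n=(n+5)/2$ for odd $n$.

\begin{theorem}\label{thm:exact}
For each $n\ge4$, $L(n,n)=B_n-e_n$. The value is attained by a problem with all coalitions admissible, strict preferences, and a unanimous partition that is the only stable one.
\end{theorem}

\begin{proof}
Given a partition $\pi^\star$, call a partition $\pi\ne\pi^\star$ of $N$, admissible or not, a \emph{neighbor} of $\pi^\star$ if $\pi^C=\pi^\star$ for some $C$. Let $q$ be the number of neighbors.

\medskip
\noindent\textbf{1. The upper bound.} We first show that $q\ge e_n$. If $\pi^\star$ has no singletons, its neighbors are exactly the partitions obtained by splitting one of its coalitions into two or more parts. Hence
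\begin{equation}\label{eq:q}
q=\sum_{C\in\pi^\star}(B_{|C|}-1).
\end{equation}
We have $B_2-1=1$, and $B_s-1\ge(s+5)/2$ for $s\ge3$. When $n$ is odd, some coalition has at least three members. So $q\ge e_n$.

If instead $\{i\}\in\pi^\star$, then $(\pi^\star)^{\{i,j\}}$ is a neighbor for each $j\ne i$, because forming $\pi^\star(j)$ restores $\pi^\star$. One further neighbor is obtained by dissolving a non-singleton coalition of $\pi^\star$ or, if there is none, by taking $\{N\}$. So $q\ge n\ge e_n$.

Now take a convergent problem with an effective top-partition collection $\mathcal V$, and let $\pi^\star\in\mathcal V$. An admissible neighbor either belongs to $\mathcal V$ or has a move to $\pi^\star$. By Lemma \ref{lem:effective}, $\pi^\star$ and its admissible neighbors have distance at most one. A shortest path to $\mathcal S$ with $d\ge1$ moves contains $d-1$ distinct partitions of distance at least two. Therefore $d-1\le B_n-1-q$, and $d\le B_n-e_n$.

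\medskip
\noindent\textbf{2. A long list of partitions.} Let $N=\{1,\dots,n\}$, with all coalitions admissible, and put
\[
\pi^\star=\begin{cases}
\{\{1,2\},\{3,4\},\dots,\{n-1,n\}\}&\text{if $n$ is even,}\\
\{\{1,2,3\},\{4,5\},\dots,\{n-1,n\}\}&\text{if $n$ is odd.}
\end{cases}
\]
By \eqref{eq:q}, $\pi^\star$ has exactly $e_n$ neighbors. Let $\Omega$ be the set of the $e_n-1$ neighbors that contain $\{n-1,n\}$.

Consider any partition $\sigma$ that contains $\{n-1,n\}$. This pair is its last coalition; let $S$ be the preceding one. Splitting the pair gives a partition $\sigma^-$, which lies immediately below $\sigma$ by Lemma \ref{lem:lex}(i). In particular, no two consecutive partitions both contain the pair. Moreover, $(\sigma^-)^{S^+}=\sigma^+$. Thus $\sigma$ can be skipped in the tour.

List the partitions in increasing order from $(\pi^\star)^+$ to $\{N\}$, then from $\pi^\circ$ to $\pi^\star$, and delete the members of $\Omega$. This gives a list $\pi_0,\dots,\pi_d=\pi^\star$ with $d=B_n-e_n$. Its only neighbor of $\pi^\star$ is $\pi_{d-1}$. For $t\ge1$, let $C_t$ be the last non-singleton coalition of $\pi_t$, and let $C_t=\{n\}$ if $\pi_t=\pi^\circ$. Then $\pi_t=\pi_{t-1}^{C_t}$. Since each set $S^+$ meets $S$ without being contained in it,
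\begin{equation}\label{eq:notinside}
C_t\text{ is not contained in a coalition of }\pi_{t-1},\text{ unless }\pi_t=\pi^\circ.
\end{equation}

\noindent\textbf{3. Preferences.} Every agent ranks $\pi^\star$ first and the members of $\Omega$ last. To rank $\pi_0,\dots,\pi_{d-1}$, agent $i$ cuts this list between $\pi_{t-1}$ and $\pi_t$ whenever $i\notin C_t$. She prefers earlier segments to later ones, and within a segment she prefers later partitions. Thus, for $s<t<d$,
\begin{equation}\label{eq:segments}
\pi_t\succ_i\pi_s\iff i\in C_{s+1}\cap\dots\cap C_t.
\end{equation}
The list is therefore a path. Each member of $\Omega$ has a move to $\pi^\star$, so the problem converges and $\mathcal S=\{\pi^\star\}$.

No move leads from the list into $\Omega$. Suppose there is a move from $\pi_s$ to $\pi_t$ via $C$, with $t\ge s+2$. Then $t<d$, because $\pi_s$ is not a neighbor of $\pi^\star$. By \eqref{eq:segments}, $C\subseteq C_{t-1}\cap C_t$. Both $C$ and $C_t$ belong to $\pi_t$, so $C_t=C\subseteq C_{t-1}\in\pi_{t-1}$. By \eqref{eq:notinside}, $\pi_t=\pi^\circ$ and $C=\{n\}$. Hence $\pi_{t-1}=\{N\}$ and $\pi_{t-2}=\{N\setminus\{n\},\{n\}\}$. If $s=t-2$, then $C\in\pi_s$, which is impossible. If $s<t-2$, then \eqref{eq:segments} gives $n\in C_{t-2}=N\setminus\{n\}$, which is also impossible. So no move advances more than one place in the list, and $\pi_0$ has distance $d$.
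\end{proof}

\subsection{Problems with two exceptional agents}\label{sec:two}

In the previous construction, all agents help to prevent shortcuts. An ordinary agent cannot do this in the same way, since her willingness to change coalitions does not depend on the rest of the partition. Nevertheless, two exceptional agents can produce nearly the same delay.

\begin{theorem}\label{thm:main}
For each $n\ge6$ there is a problem with $n$ agents, all coalitions admissible, and strict preferences, such that:
\begin{enumerate}[(i)]
\item all but two agents are ordinary and follow a common ranking of coalitions;
\item there is a unanimous partition $\pi^\star$, $\mathcal C=\mathcal S=\{\pi^\star\}$, and the problem exhibits convergence to stability;
\item every path from $\pi^\circ$ to $\pi^\star$ has more than $B_{n-4}$ moves;
\item whether $\pi\succ_i\pi'$ can be decided in time polynomial in $n$.
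\end{enumerate}
\end{theorem}

We describe the construction and establish two lemmas before giving the proof. Let $m=n-4$ and $N=W\cup\{a,b,g,h\}$, where $W=\{1,\dots,m\}$ is a set of \emph{workers}. Agents $a$ and $b$ will be the exceptional ones. Let
\[
\{W\}=\rho_0>\rho_1>\dots>\rho_M,\qquad M=B_m-1,
\]
be the partitions of $W$.

The partition of the workers serves as a counter. On their own, workers can only raise it. Agents $a$ and $b$ can lower it, but they agree to do so only one place at a time. To lower it they must destroy a coalition, and the workers it releases could then regroup so as to jump ahead. To prevent this, the coalitions of $a$ and $b$ keep a record of the intended value until it has been established. Agents $g$ and $h$ indicate the stage of this operation.

\medskip
\noindent\textbf{Preferences of the ordinary agents.} For $X\subseteq W$, we write $aX$ for $\{a\}\cup X$, $ahX$ for $\{a,h\}\cup X$, and so on. Put
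\[
A=\{a,h\},\qquad A'=bgW,\qquad \pi^\star=\{A,A'\}.
\]
Table \ref{tab:tiers} ranks all coalitions, with tier 1 the best. Tier 7 is ordered by decreasing $w(X)$, with $X$ immediately ahead of $aX$ when $|X|\ge2$. The other tiers are ordered lexicographically. Each agent other than $a$ and $b$ puts $\pi^\star$ first and compares the remaining partitions by the rank of her own coalition, breaking ties lexicographically. These preferences are strict and order-preserving.

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
Tier&Coalitions\\
\midrule
1&$A$ and $A'$\\
2&$N$\\
3&$agX$, with $X$ possibly empty\\
4&$ahX$, with $X\ne\emptyset$\\
5&$bhX$, with $X\ne\emptyset$\\
6&$bX$, with $X\ne\emptyset$\\
7&$X$ with $|X|\ge2$, and $aX$ with $X\ne\emptyset$\\
8&singletons\\
9&all other coalitions\\
\bottomrule
\end{tabular}
\caption{The common ranking. Here $X$ ranges over subsets of $W$.}
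\label{tab:tiers}
\end{table}

\medskip
\noindent\textbf{Lowering the counter.} Let $z_0^7=\{bhW,\{a\},\{g\}\}$. For $1\le r\le M$, write $\rho_r=P\cup\{S,Q\}$ as in Lemma \ref{lem:lex}(i), and let $\ell=\min S$. Table \ref{tab:round} defines partitions $z_r^1,\dots,z_r^7$ of $N$. Each consists of $P$, the coalitions displayed, and singletons. If $S=\{\ell\}$, then $z_r^4=z_r^5$, and we list this partition only once. Note that for every $r\ge0$, the partition $z_r^7$ is obtained from $\rho_r$ by adding $b$ and $h$ to its last coalition and leaving $a$ and $g$ alone.

\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
Partition&Coalitions displayed&Coalition that forms\\
\midrule
$z_r^1$&$ahS$&$ahS$\\
$z_r^2$&$ahS,\ \ bQ$&$bQ$\\
$z_r^3$&$ag(S\setminus\{\ell\}),\ \ bQ$&$ag(S\setminus\{\ell\})$\\
$z_r^4$&$\{a,\ell\},\ \ bQ$&$\{a,\ell\}$\\
$z_r^5$&$aS,\ \ bQ$&$aS$\\
$z_r^6$&$aS,\ \ bhQ$&$bhQ$\\
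$z_r^7$&$S,\ \ bhQ$&$S$ if $|S|\ge2$; otherwise $\{a\}$\\
\bottomrule
\end{tabular}
\caption{Round $r$, which lowers the counter from $\rho_{r-1}$ to $\rho_r$.}
\label{tab:round}
\end{table}

\begin{lemma}\label{lem:round}
In the sequence $z_{r-1}^7,z_r^1,\dots,z_r^7$, each partition arises from the previous one by forming the coalition in the last column of Table \ref{tab:round}. Every member of that coalition other than $a$ and $b$ strictly gains.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lex}(i), $\rho_{r-1}$ consists of $P$, $S^+$ and singletons, and its last coalition lies in $S\cup Q$. When $ahS$ forms in $z_{r-1}^7$, it takes $\ell$ from the coalition containing $S^+$, and it takes $h$ from the coalition of $b$. It does not meet the coalitions of $P$. The result is $z_r^1$. The ordinary members of $ahS$ pass from tiers 5, 7 or 8 to tier 4.

The remaining transitions can be read from the table. At $z_r^2$, the members of $Q$ stop being alone. At $z_r^3$, so does $g$, while the members of $S\setminus\{\ell\}$ pass from tier 4 to tier 3; agents $h$ and $\ell$ are abandoned. At $z_r^4$, agent $\ell$ stops being alone, and $g$ and the members of $S\setminus\{\ell\}$ are abandoned. At $z_r^5$, if $|S|\ge2$, these workers stop being alone and $\ell$ rises within tier 7. At $z_r^6$, agent $h$ stops being alone and the members of $Q$ pass from tier 6 to tier 5. At $z_r^7$, either $a$ moves by herself or the members of $S$ exchange $aS$ for the better coalition $S$.
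\end{proof}

\noindent\textbf{Reading the counter.} Call a partition $\pi$ \emph{regular} if all its coalitions lie in tiers 2 to 8. Its \emph{trace} $v$ is the partition it induces on $W$. Let $X=\pi(a)\cap W$ and $Y=\pi(b)\cap W$. We assign to each regular $\pi$ a \emph{label} $\lambda(\pi)$, which is a partition of $W$, according to five mutually exclusive cases.
\begin{enumerate}
\item[(L1)] \emph{$\pi(b)$ is in tier 5, or $\pi(a)$ is in tier 4 and $\pi(b)$ is in tier 6.} The label is $v$.
\item[(L2)] \emph{$\pi(a)$ is in tier 4 and $b$ is alone.} The label keeps $X$ and the coalitions of $v$ whose leaders are smaller than $\min X$. It puts all remaining workers, if any, into one coalition.
\item[(L3)] \emph{$\pi(a)$ is in tier 7, $\pi(b)$ is in tier 6, and $\min X<\min Y$.} The label keeps $Y$ and the coalitions of $v$ whose leaders are smaller than $\min X$. It puts all remaining workers into one coalition.
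\item[(L4)] \emph{$\pi(a)$ is in tier 3 and $\pi(b)$ is in tier 6.} Call $\pi$ \emph{special} if $v$ has coalitions disjoint from $X\cup Y$, and the last of them is a singleton $\{\ell\}$ with $\ell<\min(X\cup Y)$. If $\pi$ is special, the label is obtained from $v$ by joining $\{\ell\}$ and $X$. Otherwise it is $v$.
\item[(L5)] \emph{Any other case.} The label is $\rho_0$.
\end{enumerate}

The key property is that ordinary agents cannot lower the label by themselves.

\begin{lemma}\label{lem:label}
Each $z_r^s$ has label $\rho_r$, and $\pi^\circ$ and $\{N\}$ have label $\rho_0$. If there is a move from a regular partition $\pi$ via a coalition $C$ containing neither $a$ nor $b$, then $\pi^C$ is regular and $\lambda(\pi^C)\ge\lambda(\pi)$.
\end{lemma}

\begin{proof}
For the first assertion, recall that in round $r$ the leaders in $P$ are smaller than $\ell=\min(S\cup Q)$. Apply (L2) to $z_r^1$, (L4) to $z_r^3$, (L3) to $z_r^4$ and $z_r^5$, and (L1) to $z_r^2$, $z_r^6$ and $z_r^7$, including $z_0^7$. Apply (L5) to $\pi^\circ$ and $\{N\}$.

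For the second assertion, the members of $C$ are at least as well placed in $\pi$ as when alone, and they strictly gain. So $C$ lies in tiers 1 to 7. As it contains neither $a$ nor $b$, it is a set of at least two workers. It can therefore meet only coalitions in tiers 7 and 8. Thus $\pi^C$ is regular, and $b$ keeps her coalition. So does $a$, unless $\pi(a)=aX$ is in tier 7 and $C$ meets $X$, in which case $a$ is left alone.

Let $v$ and $v'=v^C$ be the traces of $\pi$ and $\pi^C$. If $C\in v$, then $\pi(a)=aC$ and $v'=v$. Otherwise, the ranking gives $w(C)>w(v(j))$ for each $j\in C$. By Lemma \ref{lem:lex}(ii), $v'>v$, with first difference $i=\min C$. There are four cases to examine.

\medskip
\noindent\textbf{1. $\pi$ falls under (L1).} Then so does $\pi^C$, and the claim is $v'\ge v$.

\medskip
\noindent\textbf{2. $\pi$ falls under (L5), or it falls under (L3) and $C$ meets $X$.} Then $\pi^C$ falls under (L5) and has the highest label.

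\medskip
\noindent\textbf{3. $\pi$ falls under (L2), or it falls under (L3) and $C$ does not meet $X$.} Then $\pi^C$ falls under the same case, with the same $X$ and $Y$, and $v'>v$. If $i<\min X$, each label agrees with its trace on the coalitions of workers $1,\dots,i$, so the label rises. If $i>\min X$, the coalitions with leaders smaller than $\min X$ do not change, and neither does the label.

\medskip
\noindent\textbf{4. $\pi$ falls under (L4).} Then so does $\pi^C$, and $v'>v$. Joining two coalitions raises a partition, so $\lambda(\pi^C)\ge v'$. This suffices if $\pi$ is not special. Suppose it is special. Worker $i$ leads a coalition of $v$ disjoint from $X\cup Y$, so $i\le\ell$. If $i=\ell$, any other member of $C$ belongs to a coalition of $v$ whose leader is smaller than $\ell$. That leader also changes coalition, contradicting that $i$ is the first difference. Hence $i<\ell$, and $\lambda(\pi)$ agrees with $v$ on the coalitions of workers $1,\dots,i$. Therefore $\lambda(\pi^C)\ge v'>\lambda(\pi)$.
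\end{proof}

It remains to choose the preferences of $a$ and $b$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the \emph{level} of a partition by
\[
\tau(\pi)=\begin{cases}
r&\text{if $\pi$ is regular and $\lambda(\pi)=\rho_r$,}\\
M+1&\text{if $\pi$ is final, that is, contains $A$ or $A'$,}\\
M+2&\text{otherwise.}
\end{cases}
\]
Put $z_{M+1}^1=(\pi^\circ)^A$.

Agent $b$ ranks $\pi^\star$ first and the other partitions by increasing level. Her best partitions of level $0$ are $z_0^7$, $\pi^\circ$ and $\{N\}$, in that order. For $1\le r\le M$, her best partitions of level $r$ are $z_r^7,z_r^6,\dots,z_r^1$, in that order. Remaining ties are broken lexicographically.

The ranking of $a$ is obtained from that of $b$ by two changes. For each $r=1,\dots,M+1$, the partition $z_r^1$ is placed immediately ahead of $z_{r-1}^7$. Then $\{N\}$ is raised to second place overall.

Property (i) holds by construction, and $\pi^\star$ is unanimous.

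\medskip
\noindent\textbf{1. Convergence.} Consider the sequence
\begin{equation}\label{eq:path}
\{N\},\ \pi^\circ,\ z_0^7,\ z_1^1,\dots,z_1^7,\ \dots,\ z_M^1,\dots,z_M^7,\ z_{M+1}^1,\ \pi^\star .
\end{equation}
The first two steps are moves via $\{b\}$ and $bhW$. Within each round, the ordinary agents agree by Lemma \ref{lem:round}. Agent $a$ agrees to the step into $z_r^1$, in which $b$ takes no part. Agent $b$ agrees to the step into $z_r^2$, in which $a$ takes no part. Both strictly gain at each later step of the round. In $z_M^7$ the only non-singleton coalition is $\{b,h,m\}$, so forming $A$ yields $z_{M+1}^1$, and both $a$ and $h$ gain. The last step is a move by \eqref{eq:final}. Thus \eqref{eq:path} is a path.

Every final partition other than $\pi^\star$ has a move to $\pi^\star$. Every non-final partition other than $z_0^7$, $\pi^\circ$ and $\{N\}$ is worse than $\{N\}$ for all agents, so it has a move to $\{N\}$. Hence $\pi^\star$ is reachable from every partition, and (ii) follows.

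\medskip
\noindent\textbf{2. Length of paths.} Consider a move from $\pi$ to $\pi'$ via $C$, where $\tau(\pi)\le M$. By \eqref{eq:final}, $\pi'\ne\pi^\star$. We claim that
\begin{equation}\label{eq:level}
\tau(\pi')\le\tau(\pi)+1.
\end{equation}
If $C$ contains neither $a$ nor $b$, then $\tau(\pi')\le\tau(\pi)$ by Lemma \ref{lem:label}. If $b\in C$, the same inequality follows from her ranking. Suppose $a\in C$. Let $\tau_a$ equal $\tau-1$ on the partitions $z_r^1$, and $\tau$ elsewhere. Apart from $\pi^\star$, agent $a$ ranks partitions by increasing $\tau_a$. Therefore
\[
\tau(\pi')\le\tau_a(\pi')+1\le\tau_a(\pi)+1\le\tau(\pi)+1,
\]
which proves \eqref{eq:level}.

Since $\tau(\pi^\circ)=0$, a path from $\pi^\circ$ needs at least $M+1=B_{n-4}$ moves to reach its first final partition. By \eqref{eq:final}, that partition is not $\pi^\star$. This proves (iii).

\medskip
\noindent\textbf{3. Comparing partitions.} Tiers and labels can be computed in polynomial time, and the levels of regular partitions are compared by comparing their labels. Given $\rho_r$, Table \ref{tab:round} yields the partitions $z_r^s$, and Lemma \ref{lem:lex}(i) yields $\rho_{r-1}$ by one binary increment. This is all that the rankings require, so (iv) holds.
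\end{proof}

Adding one agent to a partition of $n-1$ agents can be done in at most $n$ ways, so $B_n\le nB_{n-1}$. Theorems \ref{thm:one}, \ref{thm:exact} and \ref{thm:main} now combine as follows.

\begin{corollary}
Let $n\ge6$. If $k\le1$, then $L(n,k)=\lfloor n/2\rfloor$. If $2\le k\le n$, then
\[
\frac{B_n}{n^4}\le B_{n-4}<L(n,k)\le B_n-e_n,
\]
and the last inequality is an equality for $k=n$.
\end{corollary}

\begin{remark}\normalfont
The construction needs a large coalition in $\pi^\star$. Take any convergent problem with a unanimous partition $\pi^\star$, and suppose that the coalitions of $\pi^\star$ containing exceptional agents have $u$ members in total. The other coalitions of $\pi^\star$ can be formed in at most $n-u$ moves, and their members never leave them. At most $B_u$ partitions remain reachable afterwards. Hence every distance is less than $n-u+B_u$.
\end{remark}

\section{Beyond shortest paths}\label{sec:random}

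So far the moves have been chosen as favorably as possible. Suppose instead that, at each unstable partition, one of the coalitions that can move is drawn uniformly at random. Let $H$ be the number of moves made before a stable partition is reached. Convergence to stability makes $H$ finite with probability one. The second exceptional agent again changes its order of magnitude.

\begin{theorem}\label{thm:random}
If a problem has an effective top-partition collection and at most one exceptional agent, then $\mathbb E[H]\le n2^n$ from every initial partition. In the problem of Theorem \ref{thm:main}, starting from $\pi^\circ$,
\[
\mathbb E[H]\ge\frac14\exp\left(\frac{B_{n-4}-1}{2^n}\right).
\]
\end{theorem}

\begin{proof}
Each coalition that can move is drawn with probability at least $2^{-n}$.

For the first claim, take $\pi^\star$ and $A$ as in the proof of Theorem \ref{thm:one}. A coalition of $\pi^\star$ other than $A$ can move whenever it is absent, and it is never broken once present. When all of them are present, either the partition is $\pi^\star$ or $A$ can move to $\pi^\star$. So $H$ is a sum of at most $n$ waiting times, each with expectation at most $2^n$.

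For the second claim, recall that every partition with level in $\{1,\dots,M\}$ has a move to $\{N\}$, which has level $0$. Let $E_t$ be the event that the partitions at times $t+1,\dots,t+M$ all have levels in $\{1,\dots,M\}$, and that $N$ is drawn at none of them. Then
\[
\Pr(E_t)\le p:=(1-2^{-n})^M .
\]
By \eqref{eq:level}, $E_t$ occurs when $t$ is the last time at level $0$ before the first visit to a final partition. This time satisfies $t<H$. Hence $\Pr(H\le u)\le up$ for every integer $u\ge0$. Taking $u=\lfloor1/(2p)\rfloor$ gives
\[
\mathbb E[H]\ge\frac{u+1}{2}\ge\frac1{4p}\ge\frac14\exp(2^{-n}M).\qedhere
\]
\end{proof}

Since $B_n=n^{(1-o(1))n}$, the lower bound is $\exp\bigl(n^{(1-o(1))n}\bigr)$.

\section{Conclusions}\label{sec:conclusions}

The uniqueness and convergence theorems of \citet{BFN} tolerate exactly one agent whose preference is not order-preserving. With two such agents, both can fail. Even when their conclusions hold, the shortest path to the unanimously best partition can be within a polynomial factor of the number of all partitions. With unrestricted preferences, it can omit only about $n/2$ of them. Under externalities, convergence to stability is therefore not enough to conclude that agents can manage without an arbitrator: in our examples every agent would accept an arbitrator's proposal of $\pi^\star$ at once.

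We have located $L(n,2)$ only up to a factor $n^4$. It remains open whether a bounded number of exceptional agents can force a shortest path through a constant fraction of all partitions.

\begin{thebibliography}{99}

\bibitem[Ackermann et~al.(2011)]{AGMRV}
\textsc{Ackermann, H., P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking} (2011): ``Uncoordinated two-sided matching markets,'' \emph{SIAM Journal on Computing}, 40, 92--106.

\bibitem[Banerjee et~al.(2001)]{BKS}
\textsc{Banerjee, S., H.~Konishi, and T.~S\"onmez} (2001): ``Core in a simple coalition formation game,'' \emph{Social Choice and Welfare}, 18, 135--153.

\bibitem[Bonifacio et~al.(2025)]{BFN}
\textsc{Bonifacio, A.~G., M.~H. Fonseca-Mairena, and P.~Neme} (2025): ``Coalitional stability under myopic expectations and externalities,'' arXiv:2507.03259.

\bibitem[Bonifacio et~al.(2024)]{BIN}
\textsc{Bonifacio, A.~G., E.~Inarra, and P.~Neme} (2024): ``A characterization of absorbing sets in coalition formation games,'' \emph{Games and Economic Behavior}, 148, 1--22.

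\bibitem[Diamantoudi et~al.(2004)]{DMX}
\textsc{Diamantoudi, E., E.~Miyagawa, and L.~Xue} (2004): ``Random paths to stability in the roommate problem,'' \emph{Games and Economic Behavior}, 48, 18--28.

\bibitem[Farrell and Scotchmer(1988)]{FS}
\textsc{Farrell, J. and S.~Scotchmer} (1988): ``Partnerships,'' \emph{Quarterly Journal of Economics}, 103, 279--297.

\bibitem[Hart and Kurz(1983)]{HK}
\textsc{Hart, S. and M.~Kurz} (1983): ``Endogenous formation of coalitions,'' \emph{Econometrica}, 51, 1047--1064.

\bibitem[Hoefer et~al.(2018)]{HVW}
\textsc{Hoefer, M., D.~Vaz, and L.~Wagner} (2018): ``Dynamics in matching and coalition formation games with structural constraints,'' \emph{Artificial Intelligence}, 262, 222--247.

\bibitem[Hoefer and Wagner(2017)]{HW}
\textsc{Hoefer, M. and L.~Wagner} (2017): ``Locally stable marriage with strict preferences,'' \emph{SIAM Journal on Discrete Mathematics}, 31, 283--316; arXiv:1207.1265.

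\bibitem[Mumcu and Saglam(2010)]{MS}
\textsc{Mumcu, A. and I.~Saglam} (2010): ``Stable one-to-one matchings with externalities,'' \emph{Mathematical Social Sciences}, 60, 154--159.

\bibitem[Roth and Vande~Vate(1990)]{RV}
\textsc{Roth, A.~E. and J.~H. Vande~Vate} (1990): ``Random paths to stability in two-sided matching,'' \emph{Econometrica}, 58, 1475--1480.

\bibitem[Zech and Bullinger(2025)]{ZB}
\textsc{Zech, V. and M.~Bullinger} (2025): ``Deviation dynamics in cardinal hedonic games,'' arXiv:2511.11531.

\end{thebibliography}

\end{document}
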